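\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,tcolorbox}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{When Does the ADMM Algorithm Need Its Numerical Error?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textit{alternating direction method of multipliers} (\texttt{ADMM}) is the implicit Euler scheme of a high-resolution system of differential equations found by Li and Shi, who traced its convergence rate to the numerical error of that scheme. We ask on which problems convergence survives when this error is removed, and we answer the question for closed convex objectives in finite dimension. Averaged over time windows of any fixed length, every trajectory approaches a saddle point plus finitely many harmonic oscillations. All trajectories converge in this sense if and only if the problem contains no copy of the feasibility problem for two oblique lines. The same argument gives a necessary and sufficient condition, independent of the penalty, for the convergence of Peaceman--Rachford splitting, which is a midpoint scheme of the system. In particular, the system converges on the \texttt{Lasso} and on almost every solvable semidefinite program, but it oscillates on almost every solvable linear program. Peaceman--Rachford splitting converges on a generic semidefinite program exactly when the corank of the solution satisfies Pataki's inequalities. Finally, the step of \texttt{ADMM} is the smallest one for which the numerical error of the implicit scheme is always monotone.
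\end{abstract}

\section{Introduction}
\label{sec:intro}

Many models in statistics and image science, including the generalized \texttt{Lasso} and \textit{basis pursuit}, have the form
\begin{equation}
\label{eq:problem}
\min\; f(x)+g(y)\qquad \text{s.t.}\quad Fx+Gy=h\in\R^m,
\end{equation}
with $f$ and $g$ convex. A standard solver is \texttt{ADMM}. It minimizes the augmented Lagrangian with penalty $1/s$ first in $x$ and then in $y$, and afterwards it updates the multiplier $\lambda$. Its continuous limit is a gradient flow on the constraint set \citep{franca}. To describe the motion away from that set, \citet{lishi} derived the high-resolution system, which we write with subdifferentials:
\begin{equation}
\label{eq:hr}
F^{\top}G\dot Y\in F^{\top}\Lambda+\partial f(X),\qquad
0\in G^{\top}\Lambda+\partial g(Y),\qquad
s^2\dot\Lambda=FX+GY-h .
\end{equation}
Its implicit Euler scheme with step $s$ is exactly \texttt{ADMM}. This distinguishes it from the modified equations of backward error analysis \citep{lu,wangluo}, which absorb the discretization error into the vector field.

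Li and Shi showed that a quadratic Lyapunov function decreases along \eqref{eq:hr}. Along \texttt{ADMM} it loses the additional amount
\[
\mathbf{NE}=\frac1{2s}\|G(y_{k+1}-y_k)\|^2+\frac s2\|\lambda_{k+1}-\lambda_k\|^2,
\]
the numerical error of the implicit scheme. This term explains the last-iterate rate of \citet{heyuan}. For the continuous system, their convergence results concern time averages over $[0,t]$. Two questions remain.
\begin{tcolorbox}
\begin{itemize}
\item On which convex problems does the high-resolution system converge without the help of the numerical error?
\item What do its trajectories do on the other problems?
\end{itemize}
\end{tcolorbox}

\subsection{Two lines: an obstruction to convergence}

Consider basis pursuit in the plane. Let $f$ be the indicator of the line $2x_1+x_2=2$, and let $g=\|\cdot\|_1$, $F=-G=I$, $h=0$ and $s=1$. For $0<a\le1/2$, substitution shows that
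\[
X=(1+a\cos2t,\,-2a\cos2t),\qquad Y=(1+a\cos2t,\,0),\qquad \Lambda=(1,\,\tfrac12-a\sin2t)
\]
is a periodic solution of \eqref{eq:hr}. Near the minimizer, each objective is affine along a line and has a kink across it, and the two lines meet at the angle $\theta=\arctan2$. The same happens for the smooth data $f=g=0$ when the ranges of $F$ and $G$ are oblique lines. The implicit scheme damps an oscillation of frequency $\tan\theta$ by the factor $\cos\theta$ per step. This is the rate known from the analysis of Douglas--Rachford splitting by principal angles \citep{bauschke,demanet,liang}. We prove that no other obstruction exists.

\subsection{The midpoint scheme: an algorithm without numerical error}

The numerical error can also be removed in discrete time. A midpoint scheme for \eqref{eq:hr} with step $2s$ is \textit{Peaceman--Rachford splitting} (\texttt{PRS}), or symmetric \texttt{ADMM}, which updates the multiplier after each of the two minimizations. It is classical that \texttt{PRS} may fail to converge. Its convergence theory uses sufficient conditions such as strong or uniform monotonicity \citep{lions,burachik}, or it restores damping \citep{eckstein}, or it passes to ergodic averages \citep{chen}. We are not aware of an earlier necessary and sufficient condition for general convex problems.

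The closest work on continuous dynamics is that of \citet{holding}. They proved that the limiting solutions of the projected saddle flow of a $C^2$ function solve a linear equation on the minimal face containing the saddle points. We borrow the idea of reducing to such a face. Their proof rests on the principle that nonexpansive dynamics act isometrically on limit sets \citep{dafermos}. That principle also accounts for the almost periodicity of limit orbits of \texttt{PRS}, where our contribution is to identify the oscillations and decide when they exist. The system \eqref{eq:hr}, however, is not nonexpansive in the metric of its Lyapunov function (Section~\ref{sec:mono}). Our argument uses only the integrability of a duality gap, and it needs neither smoothness nor strict complementarity.

\subsection{Overview of contributions}

\begin{itemize}
\item[(1)] We determine the asymptotic form of every trajectory of \eqref{eq:hr} (Theorem~\ref{thm:asym}). Either all trajectories converge, or the problem contains two oblique lines and the convergent initial points have density zero at a saddle point (Theorem~\ref{thm:dich}).
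\item[(2)] We characterize the problems on which \texttt{PRS} converges from every initial point. If it does so for one penalty, then it does so for all penalties (Theorem~\ref{thm:prs}).
\item[(3)] The continuous analogue of $\mathbf{NE}$, whose monotonicity was left undecided in \citet[Section 5]{lishi}, can increase. The implicit scheme with step $\tau s$ has monotone numerical error on all problems exactly when $\tau\ge1$ (Theorem~\ref{thm:mono}).
\item[(4)] We evaluate the criteria for the \texttt{Lasso}, for basis pursuit, and for an arbitrary convex function under generic linear constraints. Linear and semidefinite programming fall on opposite sides (Section~\ref{sec:examples}).
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

Throughout, $f$ and $g$ are closed, proper and convex, and the Lagrangian of \eqref{eq:problem} has a saddle point. We also assume that the subproblems of \texttt{ADMM} are solvable: for every $a\in\R^m$, the functions $sf+\frac12\|F\cdot-a\|^2$ and $sg+\frac12\|G\cdot-a\|^2$ attain their minima.

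We recall some classical facts \citep{rock,brezis}. For a closed proper convex $\chi$, we have $\chi(a)+\chi^*(b)\ge\ip ab$, with equality exactly when $b\in\partial\chi(a)$. The map $(a,b)\mapsto a+b$ is a bijection from the graph of $\partial\chi$ onto $\R^m$ with Lipschitz inverse, and the reflection $R_\chi:a+b\mapsto a-b$ is nonexpansive. Conversely, a cyclically monotone relation on which $a+b$ takes every value is the graph of such a subdifferential. Hence there are closed proper convex $\varphi,\psi$ on $\R^m$ with
\[
\operatorname{gph}\partial\varphi=\{(Fx,\xi):F^\top\xi\in s\partial f(x)\},\qquad
\operatorname{gph}\partial\psi=\{(h-Gy,p):-G^\top p\in s\partial g(y)\}.
\]
Put $u=h-GY$, $p=s\Lambda$ and $v=FX$, and measure time in units of $s$. Then \eqref{eq:hr} becomes
\begin{equation}
\label{eq:sys}
p\in\partial\psi(u),\qquad \xi\in\partial\varphi(v),\qquad\text{where}\quad v=u+\dot p,\quad \xi=-p-\dot u .
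\end{equation}
We write $w=(u,p)$ and $z=u+p$. For any curve $w$, let $\sigma[w]=(u+\dot p,\,-p-\dot u,\,u,\,p)$.

The equilibria of \eqref{eq:sys} correspond to the saddle points and form a convex set $Z$. Fix $(u^\star,p^\star)$ in its relative interior $\ri Z$. Replacing $\psi$ and $\varphi$ by
\[
\psi(u^\star+\cdot)-\psi(u^\star)-\ip{p^\star}{\cdot}\qquad\text{and}\qquad
\varphi(u^\star+\cdot)-\varphi(u^\star)+\ip{p^\star}{\cdot}
\]
moves this point to the origin and preserves the form of \eqref{eq:sys}. We use this normalization except in concrete examples. The four functions $\varphi,\varphi^*,\psi,\psi^*$ are now nonnegative and vanish at $0$. For $\sigma=(v,\xi,u,p)$, define the gap
\[
D(\sigma)=\varphi(v)+\varphi^*(\xi)+\psi(u)+\psi^*(p).
\]
The two inclusions in \eqref{eq:sys} hold if and only if $D(\sigma)=\ip v\xi+\ip up$. In particular,
\begin{equation}
\label{eq:Z}
Z=\big(\{\varphi=0\}\cap\{\psi=0\}\big)\times\big((-\{\varphi^*=0\})\cap\{\psi^*=0\}\big).
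\end{equation}

For each of the four functions $\chi$, the set
\[
L(\chi)=\{a:\chi(\varepsilon a)=\chi(-\varepsilon a)=0\text{ for some }\varepsilon>0\}
\]
is a subspace. We call $U_\psi=L(\psi)$ the \emph{flat space} and $V_\psi=L(\psi^*)$ the \emph{kink space} of $\psi$. Before normalization, they read
\begin{equation}
\label{eq:UV}
U_\psi=\{e:\ p^\star\in\partial\psi(u^\star\pm\varepsilon e)\text{ for some }\varepsilon>0\},\quad
V_\psi=\{n:\ p^\star\pm\varepsilon n\in\partial\psi(u^\star)\text{ for some }\varepsilon>0\}.
\end{equation}
Define $U_\varphi,V_\varphi$ in the same way, and put $\mathcal L=U_\varphi\times V_\varphi\times U_\psi\times V_\psi$. Changing $s$ multiplies $p^\star$ and the subdifferentials by a common factor, so these spaces do not depend on $s$.

\begin{defn}
A \emph{resonance} of frequency $\omega>0$ is a pair $(e,n)\ne0$ with
\begin{equation}
\label{eq:res}
e\in U_\psi,\qquad n\in V_\psi,\qquad e+\omega n\in U_\varphi,\qquad n-\omega e\in V_\varphi .
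\end{equation}
The problem has a \emph{right angle} if $U_\varphi\cap V_\psi\neq\{0\}$ or $V_\varphi\cap U_\psi\ne\{0\}$.
\end{defn}

\begin{lemma}
\label{lem:kink}
There is $\varepsilon_0>0$ such that each of the four functions $\chi$ vanishes on the ball of radius $\varepsilon_0$ in $L(\chi)$, and
\[
\varepsilon_0|\ip ab|\le\|a\|\,\chi^*(b)\qquad(a\in L(\chi),\ b\in\R^m).
\]
Moreover, $U_\varphi\perp V_\varphi$ and $U_\psi\perp V_\psi$, and every $\sigma\in\mathcal L$ with $D(\sigma)=0$ satisfies the inclusions in \eqref{eq:sys}.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:kink}]
The first claim follows from convexity, applied to a basis of $L(\chi)$. The inequality is the Fenchel--Young inequality at $\pm\varepsilon_0a/\|a\|$. Taking $b\in L(\chi^*)$ small gives the orthogonality. Thus $\ip v\xi+\ip up=0$ on $\mathcal L$, which proves the last claim.
\end{proof}

For a resonance, we obtain $e\perp n$ and $0=\ip{e+\omega n}{n-\omega e}=\omega(\|n\|^2-\|e\|^2)$. So $e$ and $n$ span a plane in which each objective is flat along a line and has a kink across it, and the lines meet at the angle $\arctan\omega$. This is the meaning of ``containing two oblique lines''. Note that a resonance requires all four spaces to be nonzero.

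\begin{lemma}
\label{lem:sep}
Let $C_1,C_2\subset\R^m$ be convex with $0\in\ri(C_1\cap C_2)$, and let $a_t\in C_1$ and $b_t\in C_2$ be two families. Suppose that, for every vector $\nu$, if $\ip\nu{a_t-b_t}\ge0$ for all $t$, then $\ip\nu{a_t-b_t}=0$ for all $t$. Then for each $t$ there is $\varepsilon>0$ with $-\varepsilon a_t\in C_1$ and $-\varepsilon b_t\in C_2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Let $K_1$ and $K_2$ be the convex hulls of $\{0\}\cup\{a_t\}_t$ and $\{0\}\cup\{b_t\}_t$. If their relative interiors were disjoint, a hyperplane would separate them properly \citep[Theorem 11.3]{rock}. It would pass through $0$, so that $\ip\nu{a_t}\ge0\ge\ip\nu{b_t}$ for all $t$, with some inequality strict. This contradicts the hypothesis. Choose $c\in\ri K_1\cap\ri K_2$. For small $\eta>0$, both $-\eta c$ and $(1+\eta)c-\eta a_t$ lie in $C_1$. The convex combination of these points that cancels $c$ is a negative multiple of $a_t$. The same argument applies to $b_t$.
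\end{proof}

\section{Asymptotics of the high-resolution system}
\label{sec:ode}

\subsection{Trajectories and their dissipation}

A \emph{classical solution} is a locally absolutely continuous curve on $[0,\infty)$ that satisfies \eqref{eq:sys} almost everywhere. For nonsmooth data it need not exist, so we also admit the curves obtained by letting the step of the implicit scheme tend to zero. Given $w_0\in\operatorname{gph}\partial\psi$ and $\tau>0$, this scheme imposes the inclusions of \eqref{eq:sys} on
\begin{equation}
\label{eq:euler}
\sigma_{k+1}=\Big(u_{k+1}+\frac{p_{k+1}-p_k}\tau,\ -p_{k+1}-\frac{u_{k+1}-u_k}\tau,\ u_{k+1},\ p_{k+1}\Big).
\end{equation}
For $\tau=1$ it is \texttt{ADMM}. In terms of reflections, it reads
\begin{equation}
\label{eq:refl}
(1+\tau)z_{k+1}=z_k+\tau R_\varphi\Big(\frac{R_\psi z_k+(\tau-1)R_\psi z_{k+1}}{\tau}\Big).
\end{equation}
Since $|\tau-1|<1+\tau$, the contraction principle gives a unique $z_{k+1}$. Let $w_\tau$ be the piecewise linear curve with $w_\tau(k\tau)=w_k$.

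\begin{defn}
A \emph{trajectory} from $w_0$ is either a classical solution with $w(0)=w_0$, or a weak-$*$ limit in $L^\infty(0,\infty)$ of $w_\tau$ along a sequence $\tau\to0$. We write $w\approx q$ if
\[
\lim_{t\to\infty}\frac1\delta\int_t^{t+\delta}(w-q)=0\qquad\text{for every }\delta>0.
\]
If $q$ is constant, we say that $w$ \emph{converges on windows}.
\end{defn}

The windows may be arbitrarily short, so this notion detects every harmonic oscillation, whereas an average over $[0,t]$ detects none. If $w-q$ is uniformly continuous, then $w\approx q$ means $w(t)-q(t)\to0$. For bounded curves, it means that the translates of $w-q$ tend to zero weak-$*$. We neither claim nor use uniqueness of trajectories.

A \emph{kernel} is a nonnegative $\rho\in C_c^\infty(0,\infty)$ of integral one. We put $w^\rho(t)=\int\rho(t')w(t+t')\,dt'$. The next lemma is a form of the Lyapunov estimate of \citet{lishi}.

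\begin{lemma}
\label{lem:diss}
A trajectory exists from every $w_0\in\operatorname{gph}\partial\psi$. Every trajectory satisfies $\|w(t)\|\le\|w_0\|$ almost everywhere, and $\int_0^\infty D(\sigma[w^\rho])\le\frac12\|w_0\|^2$ for every kernel $\rho$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:diss}]
Every absolutely continuous curve satisfies
\begin{equation}
\label{eq:energy}
\ip v\xi+\ip up=-\frac12\frac d{dt}\|w\|^2-\ip{\dot u}{\dot p}.
\end{equation}
For a classical solution, the left side is $D(\sigma[w])$, and $\ip{\dot u}{\dot p}\ge0$ by the monotonicity of $\partial\psi$. Hence $\|w\|$ is nonincreasing and $\int_0^\infty D(\sigma[w])\le\frac12\|w_0\|^2$. Jensen's inequality gives the bound for $w^\rho$.

The same calculation for \eqref{eq:euler} gives
\[
\tau D(\sigma_{k+1})+\tfrac12\|w_{k+1}-w_k\|^2\le\tfrac12\|w_k\|^2-\tfrac12\|w_{k+1}\|^2 .
\]
Thus $\|w_\tau(t)\|\le\|w_0\|$, and weak-$*$ limits exist. Let $\sigma_\tau$ equal $\sigma_{k+1}$ on $(k\tau,(k+1)\tau)$. Summation yields
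\begin{equation}
\label{eq:approx}
\int_0^\infty D(\sigma_\tau)\le\tfrac12\|w_0\|^2,\qquad \int_0^\infty\|\sigma[w_\tau]-\sigma_\tau\|^2\le2\tau\|w_0\|^2 .
\end{equation}
If $w_\tau\to w$ weak-$*$, then $w_\tau^\rho$ and its derivative converge pointwise, so $\sigma_\tau^\rho\to\sigma[w^\rho]$ pointwise. Jensen's inequality, lower semicontinuity and Fatou's lemma finish the proof.
\end{proof}

\subsection{Linear oscillations}

Let $W$ be the vector space of $C^1$ curves $q:\R\to\R^{2m}$ such that $\sigma[q]=(v_q,\xi_q,u_q,p_q)$ takes values in $\mathcal L$. By Lemma~\ref{lem:kink} and \eqref{eq:energy}, $\|q(t)\|$ is constant. Therefore $q\mapsto q(0)\in U_\psi\times V_\psi$ is injective, and $W$ is a Euclidean space of dimension at most $m$ with inner product $\ip{q(t)}{q'(t)}$.

Time translation is a continuous orthogonal group on $W$. Consequently, $W$ is spanned by the real and imaginary parts of the curves $\mathrm e^{i\omega t}(\hat u,\hat p)$ with $\omega\geq0$ and
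\begin{equation}
\label{eq:mode}
\hat u\in U_\psi,\qquad\hat p\in V_\psi,\qquad \hat u+i\omega\hat p\in U_\varphi,\qquad\hat p+i\omega\hat u\in V_\varphi ,
\end{equation}
where the spaces are complexified. These are the conditions \eqref{eq:res} for $(e,n)=(\hat u,i\hat p)$. So the positive frequencies in $W$ are exactly the frequencies of resonances, and there are at most $m/2$ of them. A resonance gives the curve
\begin{equation}
\label{eq:harm}
q(t)=(e\cos\omega t,\ n\sin\omega t),\qquad v_q=(e+\omega n)\cos\omega t,\qquad\xi_q=-(n-\omega e)\sin\omega t .
\end{equation}
By Lemma~\ref{lem:kink}, all small elements of $W$ are classical solutions. Since $0\in\ri Z$, every equilibrium is a constant element of $W$.

To measure the component of a curve $w$ along $q\in W$, we use the pairing
\[
B(w,q)(t)=\ip{u(t)}{v_q(t)}-\ip{p(t)}{\xi_q(t)} .
\]
It equals $\ip{w(t)}{q(t)}$ if $q$ is constant, and also if $w\in W$. Substituting $\dot u=-\xi-p$ and $\dot p=v-u$, we find for every absolutely continuous $w$ that
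\begin{equation}
\label{eq:dB}
\frac d{dt}B(w,q)=\ip{\sigma[w]}{\gamma_q},\qquad\gamma_q=(-\xi_q,\,-v_q,\,\ddot p_q-p_q,\,\ddot u_q-u_q).
\end{equation}
The curve $\gamma_q$ is bounded and lies in $V_\varphi\times U_\varphi\times V_\psi\times U_\psi$. Lemma~\ref{lem:kink} therefore gives
\begin{equation}
\label{eq:key}
|\ip\sigma{\gamma_q(t)}|\le C_q\,D(\sigma)\qquad(\sigma\in\R^{4m},\ t\in\R).
\end{equation}
Thus the pairing has finite total variation whenever the gap is integrable.

\subsection{Convergence of the system}

\begin{lemma}
\label{lem:main}
Let $w:[0,\infty)\to\R^{2m}$ be smooth and bounded together with its first two derivatives, and let $\int_0^\infty D(\sigma[w])<\infty$. Then $w(t)-q(t)\to0$ for some $q\in W$ with $D(\sigma[q])\equiv0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
By \eqref{eq:dB} and \eqref{eq:key}, $B(w,q')(t)$ converges for every $q'\in W$. Every sequence $t_j\to\infty$ has a subsequence along which $w(t_j+\cdot)$ converges in $C^1_{\rm loc}(\R)$. Let $\tilde w$ be such a limit, and write $\sigma[\tilde w]=(\tilde v,\tilde\xi,\tilde u,\tilde p)$.

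\emph{Step 1: $\tilde w$ has the same mean in the past and in the future.}
By Fatou's lemma and continuity, $\sigma[\tilde w]$ takes values in the closed convex set $\{D=0\}$. Let $w_+$ and $w_-$ be cluster points of the averages of $\tilde w$ over $[0,T]$ and $[-T,0]$ as $T\to\infty$. The averages of its derivative tend to zero, so $w_\pm\in Z$ by \eqref{eq:Z}. For $w^\star\in Z$, the function $\ip{w(t)}{w^\star}=B(w,w^\star)(t)$ converges, so $\ip{\tilde w(t)}{w^\star}$ is constant. Hence $w_+-w_-$ is orthogonal to both $w_+$ and $w_-$, and $w_+=w_-$.

\emph{Step 2: $\tilde w\in W$.}
Suppose that $\ip\nu{\tilde v-\tilde u}=\frac d{dt}\ip\nu{\tilde p}\ge0$ on $\R$. The bounded monotone function $\ip\nu{\tilde p}$ has equal limits at $\pm\infty$ by Step 1, so it is constant. Lemma~\ref{lem:sep} with $C_1=\{\varphi=0\}$ and $C_2=\{\psi=0\}$ now gives $\tilde v(t)\in U_\varphi$ and $\tilde u(t)\in U_\psi$. The curves $-\tilde\xi$ and $\tilde p$ differ by the derivative of $\tilde u$. The same argument, applied to the second factor in \eqref{eq:Z}, gives $\tilde\xi(t)\in V_\varphi$ and $\tilde p(t)\in V_\psi$.

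\emph{Step 3: the amplitudes and phases converge.}
Let $q\in W$ represent the linear functional $q'\mapsto\lim_{t\to\infty} B(w,q')(t)$. Then $B(w-q,q')(t)\to0$, uniformly for $q'$ in bounded subsets of the finite-dimensional space $W$. Suppose that $w-q\not\to0$. By Step 2, some translates $(w-q)(t_j+\cdot)$ converge to a curve $\tilde q\in W$ with $\tilde q(0)\ne0$. The curves $\tilde q(\cdot-t_j)$ are bounded in $W$, and yet
\[
B\big(w-q,\tilde q(\cdot-t_j)\big)(t_j)\to B(\tilde q,\tilde q)(0)=\|\tilde q(0)\|^2>0 .
\]
This is a contradiction, so $w-q\to0$. Finally, an orthogonal group in finite dimension is recurrent, so $q(t_j+\cdot)\to q$ for some $t_j\to\infty$. Thus $q$ is itself a limit of translates of $w$, and $D(\sigma[q])\equiv0$ by Step 1.
\end{proof}

\begin{theorem}
\label{thm:asym}
For every trajectory $w$, there is a classical solution
\[
q(t)=w_\infty+\sum_{j=1}^J\operatorname{Re}\big(\mathrm e^{i\omega_jt}\hat w_j\big),\qquad 0\le J\le m/2,
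\]
such that $w\approx q$. Here $w_\infty$ is an equilibrium, each $\omega_j$ is the frequency of a resonance, and $\hat w_j$ satisfies \eqref{eq:mode}.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
By Lemmas~\ref{lem:diss} and~\ref{lem:main}, each kernel $\rho$ yields $q_\rho\in W$ with $w^\rho-q_\rho\to0$ and $D(\sigma[q_\rho])\equiv0$. Choose a kernel $\rho_0$ supported so close to $0$ that $q\mapsto q^{\rho_0}$ is invertible on $W$, and define $q$ by $q^{\rho_0}=q_{\rho_0}$. For any $\rho$,
\[
(q_\rho-q^\rho)^{\rho_0}=(q_\rho-w^\rho)^{\rho_0}+(w^{\rho_0}-q^{\rho_0})^\rho\to0 .
\]
Elements of $W$ have constant norm, so $q_\rho=q^\rho$. The kernels span a dense subspace of $L^1(0,\infty)$, and hence $w\approx q$. Letting $\rho$ concentrate at $0$ gives $D(\sigma[q])\equiv0$. So $q$ is a classical solution by Lemma~\ref{lem:kink}, and its mean $w_\infty$ lies in $Z$ by convexity.
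\end{proof}

\begin{theorem}
\label{thm:dich}
Exactly one of the following holds, and the alternative does not depend on $s$.
\begin{itemize}
\item[(1)] There is no resonance, and every trajectory converges on windows to an equilibrium.
\item[(2)] There is a resonance $(e,n)$, and there are nonconstant periodic classical solutions. Moreover, with a constant $C$ independent of $w_0$, a trajectory from $w_0$ can converge on windows only if
\begin{equation}
\label{eq:cusp}
|\ip{z_0}e|+|\ip{z_0}n|\le C\|z_0\|^2 .
\end{equation}
These points $z_0$ occupy a fraction $O(\varepsilon^2)$ of the ball of radius $\varepsilon$ about the origin.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
In view of Theorem~\ref{thm:asym} and \eqref{eq:harm}, only \eqref{eq:cusp} needs proof. Let $q$ be a translate of \eqref{eq:harm}, and put $B_0=\ip{u_0}{v_q(0)}-\ip{p_0}{\xi_q(0)}$. For a classical solution, \eqref{eq:dB} and \eqref{eq:key} give
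\[
|B(w,q)(t)-B_0|\le \tfrac12C_q\|w_0\|^2 .
\]
By \eqref{eq:approx}, the curves $w_\tau$ satisfy this bound up to an error $O(\sqrt{t\tau})$, so their weak-$*$ limits satisfy it almost everywhere. If $w$ converges on windows, the average of $B(w,q)$ over the $j$th period tends to zero, because $v_q$ and $\xi_q$ have mean zero. Hence $|B_0|\le\frac12C_q\|w_0\|^2$.

The phases $0$ and $\pi/2$ give $B_0=\ip{u_0}{e+\omega n}$ and $B_0=\ip{p_0}{n-\omega e}$. By Lemma~\ref{lem:kink}, $|\ip{u_0}n|+|\ip{p_0}e|$ is at most a constant times $\psi(u_0)+\psi^*(p_0)=\ip{u_0}{p_0}$. Since $\|z_0\|^2=\|w_0\|^2+2\ip{u_0}{p_0}$, we obtain \eqref{eq:cusp}.
\end{proof}

For classical solutions, the windows can often be dropped.

\begin{theorem}
\label{thm:point}
Let a classical solution converge on windows to $w_\infty$. Then $w(t)\to w_\infty$ if the problem has no right angle, or if $\varphi$ has a Lipschitz gradient, or if $\varphi$ is strongly convex.
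\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
The estimate of Lemma~\ref{lem:diss} holds with any equilibrium as the origin, so $\|w-w_\infty\|$ is nonincreasing. It therefore suffices to show that $\int_t^{t+1}\|w-w_\infty\|^2\to0$. We use the symmetry $(u,p,\varphi,\psi)\mapsto(p,u,\varphi^*(-\cdot),\psi^*)$ of \eqref{eq:sys}.

Suppose that there is no right angle. For $a\in\dom\varphi$, the Fenchel--Young inequality gives
\[
\frac d{dt}\ip au=-\ip ap-\ip a\xi\ge-C_a-D(\sigma[w]).
\]
Comparing $\ip a{u(t)}$ with its averages over $[t,t+\delta]$ and $[t-\delta,t]$, and then letting $\delta\to0$, shows that it converges to $\ip a{u_\infty}$. Since $(\dom\varphi)^\perp\subset V_\varphi$, every limit $\mu$ of the distributions of $u$ on $[t,t+1]$ is supported in $\{\psi=0\}\cap(u_\infty+V_\varphi)$. Its barycenter $u_\infty$ lies in the relative interior of the convex hull of its support. For $b$ in the support and small $\eta>0$, the function $\psi$ thus vanishes at $(1+\eta)u_\infty-\eta b$. It also vanishes at $-\eta u_\infty$, so $b\in U_\psi$ as in Lemma~\ref{lem:sep}. Hence $b-u_\infty\in U_\psi\cap V_\varphi=\{0\}$, and $\mu$ is a point mass. Symmetry gives the same conclusion for $p$.

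Suppose instead that $\nabla\varphi$ is $L$-Lipschitz, and take $w_\infty$ as the origin. Then $\varphi^*(\xi)\ge\|\xi\|^2/(2L)$, so $\xi\in L^2$. The chain rule \citep[Lemme 3.3]{brezis} gives $\frac d{dt}\psi(u)=\ip p{\dot u}\le\frac12\|\xi\|^2-\frac12\|p\|^2$. Hence $p\in L^2$ and $\dot u\in L^2$. In particular, $u$ is uniformly continuous and tends to $0$. The strongly convex case is symmetric.
\end{proof}

\section{Convergence of Peaceman--Rachford splitting}
\label{sec:prs}

We now carry the argument over to discrete time. Apply the midpoint rule with step $2$ to \eqref{eq:sys}, and impose the algebraic inclusion at the nodes. This gives $p_k\in\partial\psi(u_k)$ and $\xi_k\in\partial\varphi(v_k)$, where
\begin{equation}
\label{eq:mid}
v_k=\frac{u_k+u_{k+1}}2+\frac{p_{k+1}-p_k}2,\qquad
\xi_k=-\frac{p_k+p_{k+1}}2-\frac{u_{k+1}-u_k}2 .
\end{equation}
These relations say that $v_k+\xi_k=u_k-p_k$ and $v_k-\xi_k=z_{k+1}$. Hence $z_{k+1}=R_\varphi R_\psi z_k$, which is \texttt{PRS}. The convergence of $z_k$ is equivalent to that of $(Fx_k,Gy_k,\lambda_k)$. In this section, $\sigma_k=(v_k,\xi_k,u_k,p_k)$.

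\begin{theorem}
\label{thm:prs}
Every \texttt{PRS} sequence has the form
\[
w_k=w_\infty+(-1)^k\bar w+\sum_{j=1}^J\operatorname{Re}\big(\mathrm e^{2ik\arctan\omega_j}\hat w_j\big)+o(1),
\]
where $\bar w\in(V_\varphi\cap U_\psi)\times(U_\varphi\cap V_\psi)$ and $w_\infty,\omega_j,\hat w_j$ are as in Theorem~\ref{thm:asym}. For every $s>0$:
\begin{itemize}
\item[(1)] $z_k$ converges from every initial point if and only if there is neither a resonance nor a right angle. Otherwise, the initial points from which it converges have density zero at the origin.
\item[(2)] $u_k$ converges from every initial point if and only if there is no resonance and $V_\varphi\cap U_\psi=\{0\}$.
\item[(3)] $z_k+z_{k+1}$ converges from every initial point if and only if there is no resonance.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:prs}]
Any two sequences that obey \eqref{eq:mid} satisfy
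\begin{equation}
\label{eq:polar}
\ip{z_k}{z_k'}-\ip{z_{k+1}}{z_{k+1}'}=2\big(\ip{v_k}{\xi_k'}+\ip{\xi_k}{v_k'}+\ip{u_k}{p_k'}+\ip{p_k}{u_k'}\big).
\end{equation}
For \texttt{PRS}, this gives $\|z_k\|^2-\|z_{k+1}\|^2=4D(\sigma_k)$, with no numerical error. Hence $\sigma_k$ is bounded and $\sum_kD(\sigma_k)\le\|z_0\|^2/4$.

Let $W_{\rm d}$ be the space of two-sided sequences in $\mathcal L$ that obey \eqref{eq:mid}. For $\sigma'\in W_{\rm d}$, the norm $\|z_k'\|$ is constant, and $\|\sigma_k'\|^2=2\|z_k'\|^2$ by orthogonality. So $W_{\rm d}$ is a finite-dimensional Euclidean space with inner product $\ip{z_k'}{z_k''}$, on which the shift acts orthogonally. An eigenvector with eigenvalue $\zeta$ satisfies
\[
2\hat v=(\zeta+1)\hat u+(\zeta-1)\hat p,\qquad-2\hat\xi=(\zeta+1)\hat p+(\zeta-1)\hat u .
\]
For $\zeta=-1$, membership in $\mathcal L$ means $\hat u\in V_\varphi\cap U_\psi$ and $\hat p\in U_\varphi\cap V_\psi$. For $\zeta=\mathrm e^{2i\theta}$ with $0\le\theta<\pi/2$, it means \eqref{eq:mode} with $\omega=\tan\theta$. The other eigenvalues are conjugates of these.

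By \eqref{eq:polar} and Lemma~\ref{lem:kink}, every $\sigma'\in W_{\rm d}$ satisfies
\begin{equation}
\label{eq:var}
\sum_{k\ge0}\big|\ip{z_{k+1}}{z_{k+1}'}-\ip{z_k}{z_k'}\big|\le C\|z_0'\|\,\|z_0\|^2 .
\end{equation}
We follow the three steps of Lemma~\ref{lem:main} with the convergent pairing $\ip{z_k}{z_k'}$. Let $\tilde\sigma$ be a two-sided limit of shifts of $\sigma$. It obeys \eqref{eq:mid} and takes values in $\{D=0\}$. Cluster points $w_\pm$ of its forward and backward averages are equilibria. Pairing with them gives $z_+=z_-$, and hence $w_+=w_-$.

Next, $\tilde v_k$ and $(\tilde u_k+\tilde u_{k+1})/2$ differ by $(\tilde p_{k+1}-\tilde p_k)/2$, and a monotone sequence $\ip\nu{\tilde p_k}$ must be constant. Lemma~\ref{lem:sep} gives $\tilde v_k\in U_\varphi$ and $\psi(-\varepsilon(\tilde u_k+\tilde u_{k+1}))=0$ for some $\varepsilon>0$. A convex combination with $\tilde u_{k+1}$ shows that $\tilde u_k\in U_\psi$. The families $-\tilde\xi_k$ and $(\tilde p_k+\tilde p_{k+1})/2$ are treated in the same way, so $\tilde\sigma\in W_{\rm d}$.

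Let $\sigma'\in W_{\rm d}$ represent the limit of the pairing. Every limit of shifts of $\sigma-\sigma'$ lies in $W_{\rm d}$ and, as in Step 3, is orthogonal to itself. Thus $\sigma_k-\sigma_k'\to0$. This is the stated expansion, and its mean is an equilibrium because $D(\sigma_k)\to0$.

The expansion proves that the conditions in (1)--(3) are sufficient. They are necessary because small elements of $W_{\rm d}$ are \texttt{PRS} sequences. Finally, if there is a resonance or a right angle, choose $0\ne\sigma'\in W_{\rm d}$ with mean zero. If $z_k$ converges, then the limit of $\ip{z_k}{z_k'}$ equals its Ces\`aro limit, which is zero. By \eqref{eq:var}, $|\ip{z_0}{z_0'}|\le C\|z_0'\|\|z_0\|^2$, and this set has density zero at the origin.
\end{proof}

\section{Monotonicity}
\label{sec:mono}

The numerical error of \texttt{ADMM} is nonincreasing \citep{heyuan}. Its continuous analogue in \citet[Section 5]{lishi} is a constant multiple of $\|\dot w\|^2$, and this quantity can increase even for smooth scalar problems. Take $f(x)=\frac12(x+12)^2$ and $g(y)=\mathrm e^y$, with the constraint $x-y=0$ and $s=1$. Then $p=\mathrm e^u$ and $\dot z=-(z+12)$, so
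\[
\|\dot w\|^2=(z+12)^2\frac{1+p^2}{(1+p)^2},\qquad \dot p=-\frac{p(z+12)}{1+p}.
\]
At $p=1/2$ we have $z+12=25/2-\log2>45/4$, and therefore
\[
\frac d{dt}\log\|\dot w\|^2=-2+\frac8{45}(z+12)>0 .
\]
Comparing this solution with a small time shift of itself also shows that the system is not nonexpansive in $w$.

We can determine how large a step is needed to restore monotonicity. For the implicit scheme \eqref{eq:euler}, write $\Delta z_k=z_{k+1}-z_k$. Subtracting two consecutive instances of \eqref{eq:refl} gives
\[
(1+\tau-|\tau-1|)\,\|\Delta z_{k+1}\|\le\|\Delta u_k+\Delta p_k\|+\|\Delta u_k-\Delta p_k\|\le2\|\Delta w_k\| .
\]
The monotonicity of $\partial\psi$ gives $\|\Delta w_{k+1}\|\le\|\Delta z_{k+1}\|$. In the other direction, let $\psi=|\cdot|$ on $\R$, and let $\varphi$ be the indicator of the point $1/\tau$. The scheme then produces $w_0=(0,0)$, $w_1=(0,1)$ and $w_2=(1/\tau,1)$. We have proved the following theorem.

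\begin{theorem}
\label{thm:mono}
The implicit scheme of \eqref{eq:hr} with step $\tau s$ satisfies
\[
\|w_{k+2}-w_{k+1}\|\le\max\{1,1/\tau\}\,\|w_{k+1}-w_k\|,
\]
and the factor is attained for every $\tau\le1$. Thus \texttt{ADMM} uses the smallest step for which the numerical error is nonincreasing on all convex problems.
\end{theorem}

\section{The criteria on standard problems}
\label{sec:examples}

\subsection{Lasso and basis pursuit}

For the generalized \texttt{Lasso}, $f(x)=\|Ax-b\|^2$, $g$ is a multiple of the $\ell_1$-norm, $G=-I$ and $h=0$. The function $\varphi$ is quadratic on $\ran F$. If $F$ has full row rank, as in the \texttt{Lasso} and in $\ell_1$ trend filtering, then $\varphi$ has a Lipschitz gradient and $V_\varphi=\{0\}$. If $A$ has full column rank, as in total-variation denoising, then $\varphi$ is strongly convex and $U_\varphi=\{0\}$. In both cases all trajectories converge on windows, and all classical solutions converge pointwise.

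The general form of \texttt{ADMM} in \citet[Section 6]{lishi} adds a proximal term with a matrix $M\succ0$. Its high-resolution system is \eqref{eq:hr} for the problem with the extra constraint $M^{1/2}x-y'=0$, where $y'$ has no cost. Our theorems therefore apply to it, and they show that this term can destroy convergence. For the \texttt{Lasso} with $M=\kappa^2I$ and $\kappa>0$, any nonzero $a\in\ker A\cap V_\psi$ gives the resonance $e=(0,\kappa a)$, $n=(\kappa a,0)$, $\omega=1/\kappa$ of the enlarged problem.

For polyhedral problems, we use a standard fact about principal angles.

\begin{lemma}
\label{lem:comm}
Suppose that $V_\psi=U_\psi^\perp$ and $V_\varphi=U_\varphi^\perp$. Then a resonance exists if and only if the orthogonal projections $P$ onto $U_\psi$ and $Q$ onto $U_\varphi$ do not commute.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:comm}]
If they commute, a resonance has $e=P(e+\omega n)\in U_\varphi$, which contradicts $\ip e{n-\omega e}\ne0$. If they do not, then $QPQ-(QPQ)^2=QP(I-Q)PQ\ne0$. So $QPQ$ has an eigenvector $a\in U_\varphi$ with eigenvalue $1/(1+\omega^2)$ for some $\omega>0$. Then $e=Pa$ and $n=(a-Pa)/\omega$ satisfy \eqref{eq:res}.
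\end{proof}

In basis pursuit, $f$ is the indicator of $\{Ax=b\}$ with $A\in\R^{\ell\times m}$, $g=\|\cdot\|_1$, and the constraint is $x-y=0$. Let $S$ be the union of the supports of the solutions. Strict complementarity in linear programming \citep{goldman} gives $U_\psi=\R^S$ and $V_\psi=\R^{S^c}$, while $U_\varphi=\ker A$ and $V_\varphi=\ran A^\top$. The projections commute exactly when $Aa=0$ implies $A_Sa_S=0$. This gives the following criterion.

\begin{corollary}
All trajectories for basis pursuit converge on windows if and only if $\ran A_S\cap\ran A_{S^c}=\{0\}$. This fails whenever $\ell<m$, every $\ell$ columns of $A$ are independent, and $0<|S|<m$.
\end{corollary}

\subsection{Generic linear constraints}

Fix any closed proper convex $g$ on $\R^m$ and an integer $0<\ell<m$. Consider
\begin{equation}
\label{eq:generic}
\min\; g(y)+\ip cy\qquad\text{s.t.}\quad Ay=b\in\R^\ell .
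\end{equation}
We use the usual splitting $x-y=0$, in which $f$ is $\ip c\cdot$ plus the indicator of $\{Ax=b\}$. Put $\alpha=\dim U_\psi$ and $\beta=\dim V_\psi$.

\begin{theorem}
\label{thm:generic}
For Lebesgue almost every $(A,b,c)$ for which \eqref{eq:generic} has a saddle point:
\begin{itemize}
\item[(1)] a resonance exists if and only if $\alpha+\beta=m$ and $\alpha\beta>0$;
\item[(2)] there is no right angle if and only if $\beta\le\ell\le m-\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
We may take $s=1$. We have $U_\varphi=\ker A$ and $V_\varphi=\ran A^\top$. First fix orthogonal subspaces $U_\psi,V_\psi$, and let only $A$ vary. For almost every $A$, statement (2) holds by general position. For (1), there are three cases.

If $\alpha\beta=0$, there is no resonance. If $\alpha\beta>0$ and $\alpha+\beta=m$, the subspaces invariant under $P$ form a proper algebraic subset of the Grassmannian of $(m-\ell)$-planes. Lemma~\ref{lem:comm} then gives a resonance for almost every $A$.

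Suppose that $\alpha\beta>0$ and $\alpha+\beta<m$. The triples $(e,n,\omega)$ with unit vectors $e\in U_\psi$ and $n\in V_\psi$ form a manifold of dimension $\alpha+\beta-1$. For each triple, the $(m-\ell)$-planes that contain $e+\omega n$ and are orthogonal to $n-\omega e$ form a Grassmannian of dimension
\[
(m-\ell-1)(\ell-1)=\ell(m-\ell)-(m-1).
\]
The resonant kernels therefore form a semialgebraic set of dimension less than $\ell(m-\ell)$, and almost no $A$ is resonant.

It remains to account for the dependence of $U_\psi,V_\psi$ on the data. We use the Lipschitz parametrization $z\mapsto(u(z),p(z))$ of $\operatorname{gph}\partial g$, in the spirit of \citet{drus}. Define $U(z),V(z)$ by \eqref{eq:UV} at this point of the graph. Let $\mathcal N$ be the set of pairs $(A,z)$ for which (1) or (2) fails for these spaces. Each of the conditions $\dim U(z)\ge j$, $\dim V(z)\ge j$, ``a resonance exists'' and ``a right angle exists'' defines a projection of a $\sigma$-compact set, because the graph is closed. Hence $\mathcal N$ is Borel, and it is null by Fubini's theorem.

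If $(u(z),p(z))$ is an equilibrium for the data $(A,b,c)$, then $b=Au(z)$ and $c=A^\top\eta-p(z)$ for some $\eta\in\R^\ell$. The map
\[
(A,z,\eta)\longmapsto\big(A,\ Au(z),\ A^\top\eta-p(z)\big)
\]
is locally Lipschitz between spaces of equal dimension. It sends $\mathcal N\times\R^\ell$ to a null set, which contains all exceptional data.
\end{proof}

\begin{corollary}
\label{cor:conic}
The following hold for almost all data with a saddle point and for every $s>0$.
\begin{itemize}
\item[(1)] For a linear program, where $g$ is the indicator of $\R^m_+$, the high-resolution system has nonconstant periodic solutions. Both the system and \texttt{PRS} fail to converge from a set of initial points that has density one at a saddle point.
\item[(2)] For a semidefinite program, where $g$ is the indicator of the $d\times d$ positive semidefinite matrices and $m=d(d+1)/2$, every trajectory converges on windows. If $r$ is the largest rank of a solution, then \texttt{PRS} converges from every initial point if and only if
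\begin{equation}
\label{eq:pataki}
\frac{(d-r)(d-r+1)}2\ \le\ \ell\ \le\ m-\frac{r(r+1)}2 .
\end{equation}
The mean of two consecutive \texttt{PRS} iterates converges for every $r$.
\end{itemize}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:conic}]
In the last proof, we may enlarge $\mathcal N$ by any null set of points $z$. So we may assume that $z$ has no zero coordinate in (1), and no zero eigenvalue in (2).

In (1), $\alpha$ and $\beta$ count the positive and negative coordinates of $z$, so $\alpha+\beta=m$. The case $\alpha=0$ forces $b=0$, and the case $\beta=0$ forces $c\in\ran A^\top$. Both occur only on null sets of data.

In (2), $U_\psi$ and $V_\psi$ consist of the symmetric matrices supported on the positive and on the negative eigenspace of $z$. Thus $\alpha=r(r+1)/2$, $\beta=(d-r)(d-r+1)/2$ and $\alpha+\beta=m-r(d-r)$. Either $\alpha\beta=0$ or $\alpha+\beta<m$. The claims now follow from Theorems~\ref{thm:generic}, \ref{thm:dich} and~\ref{thm:prs}.
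\end{proof}

The rank of a generic semidefinite program satisfies the inequalities of \citet{pataki} and \citet{aho}. Condition \eqref{eq:pataki} is the same pair of inequalities with the rank $r$ replaced by the corank $d-r$.

\section{Conclusion and discussion}

The high-resolution system needs the numerical error of \texttt{ADMM} exactly when the problem contains two oblique lines. The midpoint scheme has one further obstruction, the right angle, which produces an oscillation of period two. Both conditions can be read from four subspaces at a single saddle point. They separate linear from semidefinite programming because the flat and kink spaces of a polyhedral cone generically fill the whole space, whereas those of the semidefinite cone miss $r(d-r)$ curved directions.

Some questions remain open. We have not decided whether a classical solution that converges on windows always converges pointwise outside the cases of Theorem~\ref{thm:point}. Our proofs also use compactness and give no rates. It would be useful to bound the rate of \texttt{PRS} in terms of the distance of the data from a resonance or a right angle, since this would indicate how much numerical error a given problem requires.

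\end{document}
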